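# Orthonormal Wavelets on Trees, Graphs and High Dimensional Data with Constants Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavish, Nadler and Coifman showed that on a dataset organized in a balanced tree, Hölder smoothness in the tree metric is equivalent to the decay of orthonormal wavelet coefficients. Later constructions work with the metric of the data itself, but their constants grow at least exponentially with its dimension. We remove this exponential dependence. On every finite metric measure space of doubling dimension $D$, and for every $0<\alpha<1$, we construct a localized orthonormal wavelet basis whose coefficients determine the $\alpha$-Hölder seminorm up to a factor $C(CD)^{4\alpha/(1-\alpha)}$. This factor does not depend on the number $N$ of samples. For an arbitrary connected graph with the uniform measure it is polylogarithmic in $N$. In the worst case, no basis achieves a factor below $cD^\alpha$. For tree metrics we also remove the balance assumption altogether. As an application, we obtain a semi-supervised estimator that inherits the smoothness of its target.

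## 1. Introduction

An orthonormal wavelet basis turns the smoothness of a function into separate bounds on its coefficients. Orthonormality controls the effect of noise, and the separate bounds allow each coefficient to be estimated and shrunk on its own. It is natural to look for bases with both properties on graphs and point clouds.

Gavish et al. (2010) found such bases for data organized in a hierarchical tree. Their Theorems 1 and 2 characterize Hölder functions by the size of Haar-like coefficients. This result has two restrictions. The tree must be balanced, and smoothness refers to a metric defined by the tree, in which neighboring samples can be far apart. The relation to smoothness in the metric of the underlying graph was left as a question.

Regular wavelets on metric spaces address the second restriction, with constants that are at least exponential in the dimension. Since the dimension of $N$ samples can be of order $\log N$, such bounds can lose a power of $N$.

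Our main contribution is an orthonormal wavelet basis that characterizes smoothness in the original metric, with constants *polynomial* in the dimension. We also show that polynomial growth is necessary. Our second contribution is a Haar-like basis for which the tree theorem holds on every tree, with constants depending only on $\alpha$.

## 2. Problem Setting and Related Work

Let $(X,d)$ be a metric space with $N\ge2$ points, such as a point cloud or a connected weighted graph with its path metric. Let $\nu$ be a probability measure giving positive mass to every point, and let $\langle f,g\rangle=\int fg\,d\nu$. Write

$$[f]_\alpha=\max_{x\ne y}\frac{|f(x)-f(y)|}{d(x,y)^\alpha},\qquad \operatorname{Lip}(f)=[f]_1 .$$

The letters $C,c$ denote positive absolute constants whose values may change. Balls are closed.

A basis $1,\phi_1,\dots,\phi_{N-1}$ has *$\alpha$-distortion* at most $\kappa$ if there are weights $w_i>0$ such that every $f=a_0+\sum a_i\phi_i$ satisfies

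$$\max_{i\geq1}|a_i|/w_i\le[f]_\alpha\le\kappa\max_{i\geq1}|a_i|/w_i. \tag{1}$$

We seek a localized orthonormal basis of small distortion. The ordinary Haar basis fails even on a path with $N=2^n$ vertices. There $f(x)=x^\alpha$ has $[f]_\alpha\le1$, while its coarsest Haar term has a jump of order $N^\alpha$.

For tree metrics, the proof of Gavish et al. (2010) gives a constant containing the factor $\underline B^{-3/2}$, where $\underline B$ is the least ratio of the mass of a folder to that of its parent. Aimar & Boasso (2025) treat abstract dyadic families under a related condition. Leeb (2018) handles more general trees through martingale differences.

For metric spaces, the closest works are those of Auscher & Hytönen (2013), who constructed Hölder continuous orthonormal wavelets for every doubling measure, and of Hytönen & Tapiola (2014), who reached every exponent below one. The latter construction uses a ratio of more than $84M^8$ between consecutive scales, where $M$ is the metric doubling constant. This ratio enters the estimates and is exponential in the metric dimension $\log_2M$.

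Better dependence on dimension is known for objects that are not bases, such as Lipschitz partitions of unity (Lee & Naor, 2005). Bases satisfying (1) with $\alpha=1$, without orthogonality, were studied in dual form by Dilworth et al. (2020) and Medina & Tresch (2025).

## 3. Main Results

### 3.1. Dimension and Multi-Resolution Analysis

**Definition 3.1.** *The dimension of $(X,d,\nu)$ is the least $D\ge1$ such that $\nu(B(x,2r))\le2^D\nu(B(x,r))$ for all $x$ and $r$.*

For the uniform measure, $D\le\log_2N$ whatever the metric.

Fix a range of exponents $0<\alpha_0\le\alpha_1<1$. Let $R_0$ be the smallest positive distance in $X$, and set

$$\lambda=\max\big\{(C_*D^2)^{1/(1-\alpha_1)},\ C_*^{1/\alpha_0}\big\},\qquad R_j=\lambda^jR_0, \tag{2}$$

where $C_*$ is an absolute constant fixed in the proof. We construct nested spaces

$$L^2(\nu)=V_0\supset V_1\supset\dots\supset V_L=\mathbb R1,$$

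in which $V_j$ corresponds to the scale $R_j$.

The main difficulty is that orthogonalizing a smooth partition of unity may enlarge sup norms by a factor exponential in $D$. We avoid this by building a partition of unity in which *every* function has almost all of its mass on a set where it equals one. Its normalized Gram matrix is then close to the identity on both $L^1$ and $L^\infty$, and orthogonalization costs only an absolute constant.

### 3.2. Wavelet bases on the dataset

**Theorem 1.** *There are spaces $V_j$ as above, and orthonormal bases $\Psi_j$ of $V_{j-1}\ominus V_j$ (possibly empty), with the following properties. Each $\psi\in\Psi_j$ has a center $z_\psi\in X$, and for every $x\in X$,*

$$|\psi(x)|\le C\|\psi\|_\infty e^{-c\,d(x,z_\psi)/R_j},\qquad \sum_{\psi\in\Psi_j}\frac{|\psi(x)|}{\|\psi\|_\infty}\le C. \tag{3}$$

For comparison, the sum in (3) equals $2^n-1$ for the tensor product Haar basis in $\mathbb R^n$.

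### 3.3. Function Smoothness and Coefficient Decay

The next two theorems concern the basis constructed in Theorem 1. They hold simultaneously for all $\alpha\in[\alpha_0,\alpha_1]$.

**Theorem 2.** *For every $f:X\to\mathbb R$ and every $\psi\in\Psi_j$,*

$$|\langle f,\psi\rangle|\,\|\psi\|_\infty\le C[f]_\alpha R_j^\alpha .$$

**Theorem 3.** *If $|\langle f,\psi\rangle|\,\|\psi\|_\infty\le AR_j^\alpha$ for all $j$ and all $\psi\in\Psi_j$, then*

$$[f]_\alpha\le C\lambda^{2\alpha}A .$$

Taking $f=\psi$ shows that the wavelets themselves are regular: $[\psi]_\alpha\le C\|\psi\|_\infty(\lambda^2/R_j)^\alpha$. Taking $\alpha_0=\alpha_1=\alpha$ gives the bound in the abstract.

**Corollary.** *For every $0<\alpha<1$, the space $(X,d,\nu)$ has an orthonormal wavelet basis of $\alpha$-distortion at most*

$$C(CD)^{4\alpha/(1-\alpha)}.$$

*With the uniform measure, every $N$-point metric space has one of $\alpha$-distortion at most $C(C\log N)^{4\alpha/(1-\alpha)}$.*

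A power of $D$ is necessary, even without orthogonality or localization. This follows from the expander argument of Linial et al. (1995), as Dilworth et al. (2020) observed for $\alpha=1$.

**Theorem 4.** *There are graphs, with the uniform measure and arbitrarily large $D$, on which every basis has $\alpha$-distortion at least $cD^\alpha$ for every $0<\alpha\le1$.*

For $\alpha\le1/2$, the optimal worst-case distortion therefore lies between $cD^\alpha$ and $CD^{8\alpha}$.

Finally, consider a hierarchical partition tree on $X$ whose leaves are the single points. As in Gavish et al. (2010), the tree distance between distinct points is the measure of the smallest folder containing both. A Haar-like function attached to a folder $Q$ is supported on $Q$, has mean zero, and is constant on each child of $Q$.

**Theorem 5.** *Every such tree, with any $\nu$, has a Haar-like orthonormal basis with the following property. For $0<\alpha\le1$, let $A$ be the maximum of $|\langle f,\psi\rangle|\,\|\psi\|_\infty/\nu(Q)^\alpha$ over all folders $Q$ and all basis functions $\psi$ attached to $Q$. Then, in the tree metric,*

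$$A/120\le[f]_\alpha\le960A/\alpha .$$

On a balanced tree, $\|\psi\|_\infty$ is comparable to $\nu(Q)^{-1/2}$, which gives the original decay rate $\nu(Q)^{\alpha+1/2}$. Theorem 5 restricts neither the number of children nor their masses.

All proofs are given in the supplementary material.

## 4. Semi-Supervised Learning

The basis depends only on the unlabeled data. Suppose we observe independent, identically distributed pairs $(s_i,y_i)$, $1\le i\le n$, with $s_i\sim\nu$, $|y_i|\le1$ and $\mathbb E[y_i\mid s_i]=f(s_i)$. Fix $0<\gamma<1$ and put $t=\log(2N/\gamma)$. For each function $\psi$ in the basis of Theorem 1, including the constant, set

$$\hat a_\psi=\frac1n\sum_iy_i\psi(s_i),\qquad \tau_\psi=\sqrt{\frac{2t}n}+\frac{4t\|\psi\|_\infty}{3n}.$$

The soft thresholding estimator is $\hat f=\sum_\psi\operatorname{sign}(\hat a_\psi)(|\hat a_\psi|-\tau_\psi)_+\psi$. Theorems 2 and 3 allow the argument of Donoho (1995) to be used on any dataset.

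**Theorem 6.** *With probability at least $1-\gamma$,*

$$\|\hat f-f\|_2^2\le\sum_\psi\min\{\langle f,\psi\rangle^2,4\tau_\psi^2\},$$

*and $[\hat f]_\alpha\le C\lambda^{2\alpha}[f]_\alpha$ for all $\alpha\in[\alpha_0,\alpha_1]$.*

The estimate is thus smooth in the original metric. It requires no averaging over trees and no knowledge of $[f]_\alpha$.

## 5. Summary and Discussion

The equivalence between smoothness and the decay of orthonormal wavelet coefficients holds in the metric of any dataset, at a cost polynomial in its dimension. We have not determined the optimal power of $D$, which lies between $\alpha$ and $4\alpha/(1-\alpha)$. Some deterioration at $\alpha=1$ is unavoidable. By duality, (1) would then embed the earthmover metric into $\ell_1$ with distortion $\kappa$, and on planar grids this distortion is unbounded (Naor & Schechtman, 2007). The construction is deterministic, but we have not optimized its absolute constants or tested it numerically.

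## A. Supplementary Material

We first treat one folder, then one scale, and then combine the scales.

### A.1. A basis for one folder

For a system $\mathcal H$ of functions on a weighted finite set, put

$$\Lambda(\mathcal H)=\max_x\sum_{h\in\mathcal H}\|h\|_1|h(x)|.$$

For every linear operator $U$, the triangle inequality gives

$$\Lambda(U\mathcal H)\le\|U\|_{1\to1}\|U\|_{\infty\to\infty}\Lambda(\mathcal H). \tag{4}$$

If $h\in\mathcal H$ and $\|h\|_2=1$, then

$$1\le\|h\|_1\|h\|_\infty\le\Lambda(\mathcal H). \tag{5}$$

The shift in the next proof is in the spirit of the finite dimensional decomposition method for Banach spaces; see Johnson & Schechtman (1991).

**Lemma 1.** *On any finite set $Q$ with positive weights $m$, the functions of mean zero have an orthonormal basis $\mathcal H$ with $\Lambda(\mathcal H)\le240$.*

**Proof:** Let $x_0$ be a point of largest mass $\mu$, and let $I_0=\{x_0\}$. For $j=1,2,\dots$, as long as the unused points have total mass at least $2^j\mu$, collect them one at a time until they form a set $I_j$ with $2^j\mu\le m(I_j)\le2^{j+1}\mu$. If $I_k$ is the last set, then

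$$1\le m(I_j)/m(I_{j-1})\le4,\qquad m(Q)\le6\cdot2^k\mu\le6m(I_k).$$

Put $e_j=1_{I_j}/\sqrt{m(I_j)}$. The operator

$$Ff=f+\sum_{j=1}^k\langle f,e_j\rangle(e_{j-1}-e_j)$$

maps $e_0^\perp$ isometrically onto $e_k^\perp$. Since the $I_j$ are disjoint, $\|F\|_{1\to1}\le3$ and $\|F\|_{\infty\to\infty}\le4$.

Let $u=1/\sqrt{m(Q)}$, $t=\langle e_k,u\rangle\ge1/\sqrt6$, and $b=e_k+u$. The reflection $Hf=f-\langle f,b\rangle b/(1+t)$ sends $e_k$ to $-u$. Its norms on $L^1$ and $L^\infty$ are at most

$$1+\frac{\|b\|_1\|b\|_\infty}{1+t}=2+\frac1t\le2+\sqrt6 .$$

The normalized point masses on $Q\setminus\{x_0\}$ form an orthonormal basis of $e_0^\perp$ with $\Lambda\le1$. Their images under $HF$ form an orthonormal basis of $u^\perp$. By (4), it has $\Lambda\le12(2+\sqrt6)^2<240$. □

### A.2. A nearly orthogonal partition of unity

Call a positive function $w$ on $X$ *$t$-slow* if $w(x)\le e^{d(x,y)/t}w(y)$ for all $x,y$. The next kernel uses Coifman's normalization of an approximate identity (David et al., 1985).

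**Lemma 2.** *For every $r>0$ there is a symmetric positive kernel $k$ on $X\times X$, which is $r/2$-slow in each variable, such that for all $x$ and all $R\ge20Dr$,*

$$\int k(x,y)\,d\nu(y)=1,\qquad\int k(x,y)e^{d(x,y)/R}\,d\nu(y)\le2 .$$

**Proof:** Put $\Delta=2^D$ and

$$Z_t(x)=\int e^{-d(x,y)/t}\,d\nu(y)=\int_0^\infty\nu(B(x,ts))e^{-s}\,ds .$$

This function is $t$-slow, increases with $t$, and satisfies $Z_{2t}\le\Delta Z_t$. Define

$$\pi(x,z)=\frac{e^{-d(x,z)/r}}{Z_r(x)},\quad v(z)=\int\pi(y,z)\,d\nu(y),\quad k(x,y)=\int\frac{\pi(x,z)\pi(y,z)}{v(z)}\,d\nu(z).$$

Symmetry, slowness and the normalization follow from the formula.

Since $Z_r$ is $r$-slow, $v(z)\ge Z_{r/2}(z)/Z_r(z)\ge\Delta^{-1}$. Also

$$Z_r(z)\le Z_{4r}(z)\le\Delta^2e^{d(y,z)/(4r)}Z_r(y).$$

Consequently

$$\int\pi(y,z)e^{d(y,z)/(4r)}d\nu(y)\le\Delta^2\frac{Z_{2r}(z)}{Z_r(z)}\le\Delta^3,\qquad \int\pi(x,z)e^{d(x,z)/(4r)}d\nu(z)\le\Delta .$$

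These bounds give $\int k(x,y)e^{d(x,y)/(4r)}d\nu(y)\le\Delta^5$. Apply Jensen's inequality with the exponent $4r/R\le1/(5D)$. □

A subset $Y\subset X$ with positive weights $m$ *represents $\nu$ at scale $\ell$* if

$$\tfrac12\int w\,d\nu\le\int w\,dm\le2\int w\,d\nu\quad\text{for every $\ell$-slow }w. \tag{6}$$

The following lemma is the main geometric step. It begins with ball growing (Awerbuch, 1985). Distributing a small remainder among sets with small boundary also occurs in tilings of amenable groups (Downarowicz et al., 2019). Here the distribution must also be Lipschitz.

**Lemma 3.** *Let $(Y,m)$ represent $\nu$ at scale $\ell$. Let $0<\theta\le e^{-6}/4$ and $R=800D^2\ell/\theta^2$. There are a nonempty set $Y'\subset Y$ whose points are more than $2\ell$ apart, disjoint sets $Q_a\subset Y\cap B(a,R)$ with $a\in Q_a$, and functions $p_a\ge0$ on $Y$, for $a\in Y'$, with the following properties. We have $\sum_ap_a=1$, $p_a=1$ on $Q_a$, and*

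$$\sum_ap_a(x)e^{d(x,a)/R}\le C, \tag{7}$$

$$\int_{Y\setminus Q_a}p_a(x)e^{d(x,a)/R}\,dm(x)\le C\theta\,m(Q_a), \tag{8}$$

$$\sum_a|p_a(x)-p_a(x')|e^{d(x,a)/R}\le C\frac{d(x,x')}\ell\quad\text{if }d(x,x')\le R. \tag{9}$$

*The constants do not depend on $\theta$.*

**Proof:** Put $n=\lceil4D/\theta^2\rceil$ and $r=8n\ell$. Then $R\ge20Dr$.

*Selecting cores.* Let $Y^\circ$ be the set of points not yet removed, initially $Y$. Choose $a\in Y^\circ$ maximizing $m(Y^\circ\cap B(a,r/4))$.

The set $Y^\circ\cap B(a,r/2)$ is covered by at most $2^{4D}$ balls of radius $r/4$ centered in $Y^\circ$. Indeed, take a maximal subset of it with pairwise distances greater than $r/4$. The balls $B(z,r/8)$ about its points are disjoint and lie in $B(a,5r/8)\subset B(z,2r)$. Each therefore carries at least a fraction $2^{-4D}$ of $\nu(B(a,5r/8))$.

By the choice of $a$,

$$m(Y^\circ\cap B(a,r/2))\le2^{4D}m(Y^\circ\cap B(a,r/4)).$$

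Since $(1+\theta^2)^n\ge2^{4D}$, some radius $\rho=r/4+2i\ell$ with $0\le i<n$ satisfies

$$m(Y^\circ\cap B(a,\rho+2\ell))\le(1+\theta^2)\,m(Y^\circ\cap B(a,\rho)).$$

Define the *core* $Q_a=Y^\circ\cap B(a,\rho)$ and the *shell* $A_a=(Y^\circ\cap B(a,\rho+2\ell))\setminus Q_a$. Remove both and repeat until nothing is left. The cores and shells partition $Y$, distinct cores are more than $2\ell$ apart, and $m(A_a)\le\theta^2m(Q_a)$.

*Rejecting cores.* Let $F_a=\{x\in Y\setminus Q_a:d(x,Q_a)\le\ell\}$. These sets are disjoint and lie in the union of the shells. Keep $a$ if $m(F_a)\le\theta m(Q_a)$, and reject it otherwise. Let $Y'$ be the set of kept centers, and put $E=Y\setminus\bigcup_{a\in Y'}Q_a$.

The sets $Q_a,A_a,F_a$ lie in $B(a,r/2)$. On this ball an $r/3$-slow function $w$ varies by a factor of at most $e^3$. Hence

$$\sum_a\int_{A_a}w\,dm\le e^3\theta^2\int w\,dm,$$

$$\sum_{a\text{ rejected}}\int_{Q_a}w\,dm\le\frac{e^3}\theta\sum_a\int_{F_a}w\,dm\le e^6\theta\int w\,dm.$$

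Therefore

$$\int_Ew\,dm\le2e^6\theta\int w\,dm\le\tfrac12\int w\,dm\quad\text{for every $r/3$-slow }w. \tag{10}$$

In particular, $Y'$ is nonempty. From now on $a$ ranges over $Y'$.

*Distributing the remainder.* Take $k$ from Lemma 2. Both $k(x,y)$ and $k(x,y)e^{d(x,y)/R}$ are symmetric and $r/3$-slow in each variable, hence also $\ell$-slow. By (6) and (10),

$$\sigma(x):=\int_{Y\setminus E}k(x,y)\,dm(y)\ge\tfrac14,$$

$$\int k(x,y)e^{d(x,y)/R}dm(y)\le4,\qquad\int_Ek(x,y)e^{d(x,y)/R}dm(x)\le C\theta . \tag{11}$$

Define

$$b_a(x)=\Big(1-\frac{d(x,Q_a)}\ell\Big)_+,\qquad q_a(x)=\frac1{\sigma(x)}\int_{Q_a}k(x,y)\,dm(y),$$

and put $u=1-\sum_ab_a$ and $p_a=b_a+uq_a$ on $Y$. The $b_a$ have disjoint supports, contained in $Q_a\cup F_a$. Thus $0\le u\le1_E$. Since $\sum_aq_a=1$, the $p_a$ form a partition of unity with $p_a=1$ on $Q_a$.

For $y\in Q_a$ we have $d(x,a)\le d(x,y)+R$. The first bound in (11) therefore gives

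$$\sum_aq_a(x)e^{d(x,a)/R}\le16e, \tag{12}$$

and (7) follows. The integral in (8) is at most

$$e\,m(F_a)+4e\int_{Q_a}\int_Ek(x,y)e^{d(x,y)/R}\,dm(x)\,dm(y)\le C\theta\,m(Q_a).$$

For (9), write $\delta=d(x,x')\le R$. At most two differences $b_a(x)-b_a(x')$ are nonzero. Each has size at most $\delta/\ell$, and its index satisfies $d(x,a)\le2R$. In particular $|u(x)-u(x')|\le2\delta/\ell$. Since $q_a$ is $r/4$-slow,

$$|q_a(x)-q_a(x')|\le\frac{4\delta}r\big(q_a(x)+q_a(x')\big).$$

Together with (12) at $x$ and at $x'$, these bounds prove (9). □

### A.3. One level of the transform

Let $(Y,m)$ and $(Y',m')$ be weighted subsets of $X$. An operator $(Mg)(x)=\sum_aM(x,a)g(a)$ from $L^2(m')$ to $L^2(m)$ has adjoint $M^*(a,x)=M(x,a)m(x)/m'(a)$. Put

$$|M|_R=\max_x\sum_a|M(x,a)|e^{d(x,a)/R},\qquad\|M\|_R=\max\{|M|_R,|M^*|_R\}.$$

Both norms are submultiplicative and nonincreasing in $R$. The second dominates the operator norms on $L^1$ and $L^\infty$.

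We orthogonalize by the inverse square root of a Gram matrix, as do Auscher & Hytönen (2013). We then complete the basis by a variant of the block Householder reflection (Schreiber & Parlett, 1988).

**Lemma 4.** *There are absolute constants $C_0,C_1\ge2$ with the following property. Let $(Y,m)$ represent $\nu$ at scale $\ell$, and put $K=C_0D^2$ and $R=K\ell$. There are a nonempty weighted subset $(Y',m')$ of $Y$ whose points are more than $2\ell$ apart, an isometry $T:L^2(m')\to L^2(m)$, and an orthonormal basis $\mathcal H$ of $(\operatorname{ran}T)^\perp$, such that:*

1. *$T1=1$ and $\|T\|_R\le C_1$.*
2. *If $\hat x\in Y'$ is a nearest point to $x\in Y$, then $d(x,\hat x)\le C_1R$ and $|Tg(x)-g(\hat x)|\le C_1R\operatorname{Lip}(g)$.*
3. *$\operatorname{Lip}(Tg)\le C_1K\min\{\|g\|_\infty/R,\ \operatorname{Lip}(g)\}$.*
4. *$\Lambda(\mathcal H)\le C_1$, and each $h\in\mathcal H$ has a center $z\in Y$ with $\|he^{d(\cdot,z)/R}\|_p\le C_1\|h\|_p$ for $p=1,\infty$.*
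5. *If $t\ge R$ and $w$ is $t$-slow, then $C_1^{-R/t}\le\int w\,dm'\big/\int w\,dm\le C_1^{R/t}$.*

**Proof:** Apply Lemma 3 with a sufficiently small absolute $\theta$, and let $C_0=800/\theta^2$. The constants $C$ below do not depend on $\theta$. Set

$$m'(a)=\int p_a\,dm,\qquad Pg=\sum_ag(a)p_a,\qquad J_0g=\sum_ag(a)1_{Q_a}.$$

Then $P1=1$ and $P^*1=1$. By (7) and (8),

$$m(Q_a)\le m'(a)\le(1+C\theta)m(Q_a),\qquad\|P\|_R\le C,\qquad|P^*-J_0^*|_R\le C\theta .$$

*The isometry.* Let $\Gamma$ be the diagonal operator with entries $\sqrt{m(Q_a)/m'(a)}$. On $Q_a$ we have $p_a=1$ and all other $p_b$ vanish, so $J_0^*P=J_0^*J_0=\Gamma^2$. The self-adjoint operator

$$G=P^*P=\Gamma^2+(P^*-J_0^*)P$$

therefore satisfies $\|G-I\|_R\le C\theta$. For small $\theta$, the binomial series gives $\|G^{-1/2}-I\|_R\le C\theta$. Also $G^{-1/2}1=1$, since $G1=1$. Hence $T=PG^{-1/2}$ is an isometry satisfying item 1.

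*Regularity.* The bound $d(x,\hat x)\le CR$ follows from (7). For $a\in Y'$ we have $d(a,\hat x)\le2d(x,a)$, and so

$$|g(a)-g(\hat x)|\le2Re^{d(x,a)/R}\operatorname{Lip}(g). \tag{13}$$

Together with item 1, this proves item 2.

Since $|G^{-1/2}|_R\le C$, estimate (9) also holds with $T(x,a)$ in place of $p_a(x)$. For $d(x,x')\le R$, this gives the first bound in item 3 directly. It gives the second after we subtract the constant $g(\hat x)$ from $g$ and use (13). For $d(x,x')>R$, the first bound follows from item 1. The second follows from item 2 and $d(\hat x,\widehat{x'})\le Cd(x,x')$.

*The complement.* The operator $J=J_0\Gamma^{-1}$ is an isometry with $\|J\|_R\le C$ and $J^*T=\Gamma G^{-1/2}$. Thus $M=I+T^*J$ satisfies $\|M-2I\|_R\le C\theta\le1$, and $\|M^{-1}\|_R\le1$. Define

$$U=I-(J+T)M^{-1}(J+T)^* .$$

The identity $(J+T)^*(J+T)=M+M^*$ gives $U^*U=I$. The identity $(J+T)^*J=M$ gives $UJ=-T$. Thus $U$ is orthogonal, maps $(\operatorname{ran}J)^\perp$ onto $(\operatorname{ran}T)^\perp$, and has $\|U\|_R\le C$.

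An orthonormal basis $\mathcal H^0$ of $(\operatorname{ran}J)^\perp$ consists of the bases from Lemma 1 on the sets $Q_a$, $a\in Y'$, together with the normalized point masses outside these sets. It has $\Lambda(\mathcal H^0)\le240$. Let $\mathcal H=U\mathcal H^0$. By (4), $\Lambda(\mathcal H)\le C$.

Each $h^0\in\mathcal H^0$ is supported in some ball $B(z,R)$. For $h=Uh^0$ and $p=1,\infty$, using $h^0=U^*h$, we get

$$\|he^{d(\cdot,z)/R}\|_p\le e\|U\|_R\|h^0\|_p\le e\|U\|_R^2\|h\|_p .$$

This proves item 4.

*The new weights.* By (7) and Jensen's inequality,

$$\int w\,dm'=\sum_{x,a}m(x)p_a(x)w(a)\le\sum_xm(x)w(x)\sum_ap_a(x)e^{d(x,a)/t}\le C^{R/t}\int w\,dm .$$

The same argument with the stochastic matrix $P^*$ gives the reverse bound. □

### A.4. Combining the levels

Take $C_*=4C_0C_1^3$ in (2), and put $K_1=C_1K$. For $\alpha\in[\alpha_0,\alpha_1]$,

$$K_1/\lambda\le K_1\lambda^{\alpha-1}\le\frac1{4C_1^2},\qquad\lambda^\alpha\ge2C_1. \tag{14}$$

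As in Hytönen & Tapiola (2014), the gap between scales will absorb the loss of regularity at each level.

Start from $(Y_0,m_0)=(X,\nu)$. For $j\ge1$, apply Lemma 4 to $(Y_{j-1},m_{j-1})$ with $\ell_j=R_j/K$. Denote its output by $(Y_j,m_j)$, $T_j$ and $\mathcal H_j$.

Hypothesis (6) holds at every step. Indeed, $\ell_j\ge R_i$ for $i<j$. By item 5, the integrals of an $\ell_j$-slow function against $m_{j-1}$ and $\nu$ differ by a factor of at most

$$C_1^{\sum_{i<j}R_i/\ell_j}\le C_1^{2K/\lambda}\le C_1^{1/C_1}\le2 .$$

Stop at the first $L$ with $\ell_L\ge\operatorname{diam}X$. Then $Y_L$ is a single point. Define

$$S_0=I,\qquad S_j=T_1\cdots T_j,\qquad V_j=\operatorname{ran}S_j,\qquad\Psi_j=S_{j-1}\mathcal H_j .$$

The $S_j$ are isometries that preserve constants. Hence $V_L=\mathbb R1$, and $\Psi_j$ is an orthonormal basis of $V_{j-1}\ominus V_j$.

**Lemma 5.** *Let $g:Y_j\to\mathbb R$ with $\|g\|_\infty=1$. Then*

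$$\frac1{2C_1}\le\|S_jg\|_\infty\le2C_1, \tag{15}$$

*and for all $x,y\in X$ and $0\le i\le j$,*

$$|S_jg(x)-S_jg(y)|\le CK_1^{j-i}\,\frac{d(x,y)+R_i}{R_j}. \tag{16}$$

**Proof:** The case $j=0$ is immediate, so let $j\ge1$. Put $g_j=g$ and $g_{i-1}=T_ig_i$, so that $g_0=S_jg$. By item 3,

$$\operatorname{Lip}(g_i)\le K_1^{j-i}/R_j\qquad(0\le i<j).$$

Let $x_0=x$, and let $x_i\in Y_i$ be a nearest point to $x_{i-1}$. Summing the bounds of item 2 and using (14) gives, for $0\le i<j$,

$$d(x,x_i)\le2C_1R_i,\qquad|g_0(x)-g_i(x_i)|\le C_1\sum_{k=1}^i\Big(\frac{K_1}\lambda\Big)^{j-k}\le2C_1\Big(\frac{K_1}\lambda\Big)^{j-i}. \tag{17}$$

For $i=j-1$, the last bound is at most $1/(2C_1)$. Every $x\in Y_{j-1}$ has $x_{j-1}=x$. Moreover, $C_1^{-1}\le\|g_{j-1}\|_\infty\le C_1$, because $g_{j-1}=T_jg$ and $g=T_j^*g_{j-1}$. This proves (15).

For $i<j$, estimate (16) follows from (17) at $x$ and $y$, the bound on $\operatorname{Lip}(g_i)$, and $\lambda^{i-j}=R_i/R_j$. For $i=j$ it follows from (15). □

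### A.5. Proofs of the theorems

**Proof of Theorem 1:** By (5) and (15), each $\psi=S_{j-1}h\in\Psi_j$ satisfies

$$\frac1{2C_1}\le\|h\|_1\|\psi\|_\infty\le2C_1^2 . \tag{18}$$

For any choice of signs, item 4 and (15) therefore give

$$\Big\|\sum_{\psi\in\Psi_j}\pm\frac\psi{\|\psi\|_\infty}\Big\|_\infty\le4C_1^2\Lambda(\mathcal H_j)\le4C_1^3 .$$

This is the second bound in (3).

For the first, write $\psi=S_jh$, where $h\in\mathcal H_{j+1}$ has center $z$, and put $R=R_{j+1}$. Use the notation of Lemma 5 with $g=h/\|h\|_\infty$. Since $\|T_i\|_R\le C_1$ for $i\le j$, item 4 gives

$$|g_{j-s}(y)|\le C_1^{s+1}e^{-d(y,z)/R}\qquad(0\le s\le j,\ y\in Y_{j-s}). \tag{19}$$

Hence, for every integer $s\ge0$,

$$|g_0(x)|\le C\big(C_1^se^{-d(x,z)/R}+2^{-s}\big).$$

For $1\le s\le j$ this follows from (17) and (19). For $s=0$ it follows from (15), and for $s>j$ from the case $s=j$ of (19). Choose $s=\lfloor d(x,z)/(2R\log C_1)\rfloor$, and use $\|h\|_\infty\le2C_1\|\psi\|_\infty$. □

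**Proof of Theorem 2:** We may assume $[f]_\alpha\le1$. Put $\varepsilon_j=\|S_j^*f-f|_{Y_j}\|_\infty$, so that $\varepsilon_0=0$. We have $T_j^*1=T_j^*T_j1=1$, and $\delta^\alpha\le R_j^\alpha e^{\delta/R_j}$ for all $\delta\ge0$. Thus item 1 gives

$$\varepsilon_j\le C_1\varepsilon_{j-1}+\big\|T_j^*(f|_{Y_{j-1}})-f|_{Y_j}\big\|_\infty\le C_1\varepsilon_{j-1}+C_1R_j^\alpha .$$

By (14) and induction, $\varepsilon_j\le2C_1R_j^\alpha$.

Let $\psi=S_{j-1}h$, where $h\in\mathcal H_j$ has center $z$. Since $h$ is orthogonal to constants, item 4 gives

$$|\langle f,\psi\rangle|=\big|\langle S_{j-1}^*f-f(z),h\rangle_{m_{j-1}}\big|\le(\varepsilon_{j-1}+C_1R_j^\alpha)\|h\|_1\le3C_1R_j^\alpha\|h\|_1 .$$

Multiply by $\|\psi\|_\infty$ and use (18). □

**Proof of Theorem 3:** Write $f=\int f\,d\nu+\sum_{j=0}^{L-1}f_j$, where

$$f_j=\sum_{\psi\in\Psi_{j+1}}\langle f,\psi\rangle\psi\in V_j .$$

By (3), $\|f_j\|_\infty\le CAR_{j+1}^\alpha$. By (15), $f_j=S_jg$ for some $g$ with $\|g\|_\infty\le CAR_{j+1}^\alpha$.

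Fix $x\ne y$, put $\delta=d(x,y)$, and choose $i\ge0$ with $R_i\le\delta<R_{i+1}$. Since $\lambda^\alpha\ge2$, the fine levels contribute

$$\sum_{j\le i}|f_j(x)-f_j(y)|\le CAR_{i+1}^\alpha\le CA(\lambda\delta)^\alpha .$$

For $j>i$, apply (16) with both $i$ and $i+1$. This gives

$$\begin{aligned}|f_j(x)-f_j(y)|&\le CAR_{j+1}^\alpha K_1^{j-i-1}\,\frac{\min\{K_1\delta,R_{i+1}\}}{R_j}\\&\le CAR_{j+1}^\alpha K_1^{j-i-1}\,\frac{(K_1\delta)^\alpha R_{i+1}^{1-\alpha}}{R_j}\\&=CA(\lambda K_1\delta)^\alpha\,(K_1\lambda^{\alpha-1})^{j-i-1}.\end{aligned}$$

By (14), these terms sum to at most $CA(\lambda K_1\delta)^\alpha$. Since $K_1\le\lambda$, the theorem follows. □

**Proof of Theorem 4:** We use the standard fact that there are arbitrarily large 3-regular graphs in which every set $S$ of at most $N/2$ vertices has at least $c|S|$ outgoing edges. Integrating over level sets shows that every real function $\phi$ on such a graph satisfies

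$$\operatorname*{avg}_{x,y}|\phi(x)-\phi(y)|\le C\operatorname*{avg}_{\text{edges }xy}|\phi(x)-\phi(y)|. \tag{20}$$

Suppose (1) holds, and absorb the weights into the $\phi_i$. Put $\rho(x,y)=\sum_i|\phi_i(x)-\phi_i(y)|$. Choosing coefficients $\pm1$ gives $\rho\le\kappa d^\alpha$. Expanding $d(\cdot,y)^\alpha$, whose seminorm is at most one, gives $\rho\ge d^\alpha$.

Summing (20) over the $\phi_i$ now shows that $\operatorname{avg}d^\alpha\le C\kappa$. Since the degree is three, at least half of all pairs are at distance $c\log N$ or more. Hence $\kappa\ge c(\log_2N)^\alpha\ge cD^\alpha$.

Finally, balls of radius $\frac12\log_2N$ have measure at most $3N^{-1/2}$, while expansion bounds the diameter by $C\log N$. A bounded number of doublings thus gains a factor $\sqrt N/3$, so $D\ge c\log N$. □

**Proof of Theorem 5:** In each folder $Q$, apply Lemma 1 to the set of its children, weighted by $\nu$. Together with the constant function, the resulting functions form a Haar-like orthonormal basis.

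The oscillation of $f$ on $Q$ is at most $[f]_\alpha\nu(Q)^\alpha$. Thus $|\langle f,\psi\rangle|\le\frac12[f]_\alpha\nu(Q)^\alpha\|\psi\|_1$ for $\psi$ attached to $Q$. By (5), $A\le120[f]_\alpha$.

Conversely, let $f_Q$ be the sum of the terms of $f$ attached to $Q$. By (5) and Lemma 1, $\|f_Q\|_\infty\le240A\nu(Q)^\alpha$. Let $Q'$ be a child of $Q$, and put $s=\nu(Q')/\nu(Q)$. Since $f_Q$ has mean zero, its constant value on $Q'$ has modulus at most

$$\min\Big\{1,\frac{1-s}s\Big\}\|f_Q\|_\infty\le2(1-s)\|f_Q\|_\infty\le\frac{480A}\alpha\big(\nu(Q)^\alpha-\nu(Q')^\alpha\big).$$

The last step uses $\alpha(1-s)\le1-s^\alpha$.

Let $Q_0$ be the smallest folder containing distinct points $x$ and $y$. Only the folders on the paths from $Q_0$ to $x$ and to $y$ contribute to $f(x)-f(y)$. The bound above telescopes along each path, which gives $|f(x)-f(y)|\le960A\,\nu(Q_0)^\alpha/\alpha$. □

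**Proof of Theorem 6:** The variable $y_i\psi(s_i)$ has mean $a_\psi=\langle f,\psi\rangle$ and variance at most one. It differs from its mean by at most $2\|\psi\|_\infty$. Bernstein's inequality gives $\Pr(|\hat a_\psi-a_\psi|>\tau_\psi)\le2e^{-t}$. With probability at least $1-\gamma$, none of these $N$ events occurs.

In that case each thresholded coefficient lies between $0$ and $a_\psi$, and is within $2\tau_\psi$ of $a_\psi$. Parseval's identity gives the error bound. Theorem 2 applied to $f$, followed by Theorem 3 applied to $\hat f$, gives the smoothness bound. □
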